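# On the validity of circular block permutation with a random starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular block permutation (CBP) rotates a sequence to a random starting point and then permutes $m$ blocks of length $L$. Either step alone gives a valid test for exchangeable data, but the composed rearrangements do not form a group. We determine how much validity survives. For an arbitrary statistic, the type I error at nominal level $\alpha\le 1/2$ is at most $\sqrt{2\alpha}$, and this is the exact worst case as $L,m\to\infty$, even for independent Gaussian data. Scan statistics are immune to this failure. For the maximum over splits of any two-sample statistics, the expected Kolmogorov distance between the CBP and full permutation distributions is at most $Cm^{-1/10}$, with $C$ an absolute constant. No condition is placed on the sample space, the statistics or the block size. We apply this to the edge-count scan on an arbitrary similarity graph.

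## 1. Introduction

Change-point tests for multivariate and non-Euclidean data are usually calibrated by permutation. When serial dependence is suspected, one permutes blocks of observations instead. Chen (2019) proposed to begin the blocking at a random point of the sequence, viewed as a circle. Simulations there indicate that this precaution costs neither level nor power when the data turn out to be independent.

Even for independent data, however, the usual justification of a permutation test does not apply. Rotations form a group, and so do block permutations, but their compositions in general do not. We therefore ask: *is CBP a valid test when there is no dependence at all?*

Permutation tests over sets that are not groups can be anti-conservative (Southworth, Kim and Owen, 2009; Hemerik and Goeman, 2018). Ramdas et al. (2023) and Barber and Ramdas (2026) bound the type I error by $2\alpha$ for schemes that take a random step followed by a reversed one. CBP is not of this form. We show that its worst case is $\sqrt{2\alpha}$, which is $0.316$ at $\alpha=0.05$. In particular, no constant multiple of the CBP $p$-value is valid in general. The same expression occurs in Chikina, Frieze and Pegden (2017) for a different procedure, based on one trajectory of a reversible Markov chain.

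We then show that the failure cannot occur for scan statistics with many blocks. The closest earlier results rest on Gaussian approximation for particular statistics. Kirch (2007) treats block permutation of CUSUM statistics under moment conditions, and also allows dependent errors. Chen (2019) obtains finite-dimensional limits for the edge-count process with fixed $L$, under conditions on the graph. Kim and Kim (2026) treat general permutation laws for asymptotically linear statistics at a single split. Our bound holds for every scan statistic, whether or not it has a limiting distribution.

Section 2 recalls the procedure. Section 3 determines the worst case, and Section 4 treats scan statistics. Section 5 discusses implementation and limitations. The longer proofs are in the Appendix.

## 2. A brief review of Chen (2019)

Let $y=(y_1,\dots,y_n)$ take values in any measurable space, with $n=mL$ and $m\ge2$. A CBP resample is $hcy$. Here $c$ is uniform on the $n$ rotations, and $h$ is independently uniform on the $m!$ permutations of the consecutive blocks of length $L$.

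We write $\mathsf P_{\rm CBP}$ for this resampling law and $\mathsf P_{\rm P}$ for the uniform law on all $n!$ rearrangements, both given the data. For a real statistic $T$,
$$p_{\rm CBP}(y)=\frac1{n\,m!}\sum_{c,h}I\{T(hcy)\ge T(y)\},$$
and $p_{\rm P}$ is the full permutation $p$-value. We use the standard fact that a $p$-value $q$ computed over a finite group preserving the law of $y$ satisfies $\mathsf P(q\le u)\le u$.

Let $G$ be a similarity graph built from the observations without regard to their order. Let $R_G(t)$ count its edges between the first $t$ observations and the rest. Define
$$Z_G(t)=-\frac{R_G(t)-\mathsf E_{\rm P}R_G(t)}{\sqrt{\mathsf{Var}_{\rm P}R_G(t)}},\qquad
Z_{G,\rm CBP}(t)=-\frac{R_G(t)-\mathsf E_{\rm CBP}R_G(t)}{\sqrt{\mathsf{Var}_{\rm CBP}R_G(t)}}.$$
Chen and Zhang (2015) maximize the first over $n_0\le t\le n_1$, and Chen (2019) maximizes the second.

## 3. The worst-case type I error under CBP

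### 3.1 A square-root law

For $0<\alpha<1$, let $s(\alpha,L,m)$ be the supremum of $\mathsf P(p_{\rm CBP}\le\alpha)$ over all statistics and all exchangeable laws.

**Theorem 3.1.**

(a) $s(\alpha,L,m)\le\min\{L\alpha,\sqrt{2\alpha}\}$.

(b) As $L,m\to\infty$ in any manner, $s(\alpha,L,m)\to\min\{1,\sqrt{2\alpha}\}$.

(c) If $(m-1)!\,\alpha\ge2$, then $s(\alpha,L,m)\ge\frac18\min\{L\alpha,\sqrt\alpha\}$.

(d) If $L\alpha<1$, then $\liminf_{m\to\infty}s(\alpha,L,m)\ge L\alpha(1-L\alpha)^{L-1}$.

The lower bounds already hold for independent $\mathcal N(0,I_2)$ observations.

Both terms in (a) thus have the best possible constants, and (c) gives the order of the worst case throughout the transition between them.

*Proof.* Let $q(y)=\frac1{m!}\sum_hI\{T(hy)\ge T(y)\}$, which is a valid $p$-value. With probability $1/L$ the rotation is itself a block permutation. Hence $p_{\rm CBP}\ge q/L$, which gives the bound $L\alpha$.

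For the other bound, keep only the pairs $(c,h)$ with $T(hcy)\ge T(cy)\ge T(y)$:
$$p_{\rm CBP}(y)\ge\frac1n\sum_c I\{T(cy)\ge T(y)\}\,q(cy).\tag{3.1}$$
Let $A=\{y:p_{\rm CBP}(y)\le\alpha\}$. For every $y$,
$$\frac1n\sum_cI_A(cy)\,q(cy)\le\alpha.$$
Indeed, if some rotation of $y$ lies in $A$, apply (3.1) at the one with the smallest value of $T$. (This is the weighted rank argument of Harrison, 2012.) Taking expectations,
$$\alpha\ge\mathsf E(I_Aq)=\int_0^1\mathsf P(A,\ q>u)\,du\ge\int_0^1(\mathsf P(A)-u)_+\,du=\tfrac12\mathsf P(A)^2 .$$
This proves (a).

For the lower bounds, let $y_i=(a_i,b_i)$ be independent $\mathcal N(0,I_2)$ vectors. Put
$$V(y)=\sum_{i=1}^na_ib_{i+1},\qquad b_{n+1}=b_1.$$
This function is invariant under rotation. Under block permutations it takes one value for each of the $K=(m-1)!$ cyclic orders of the blocks. These values are almost surely distinct, since their differences are nonzero polynomials. Let $\rho(y)$ be the rank of $V(y)$ among them, counted from the smallest. For $1\le r\le K$, set
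$$T(y)=e^{V(y)}\,I\{\rho(y)\le r\}.$$

Let $\rho_k$ be the value of $\rho$ after rotating $y$ to start at $y_{k+1}$. It has period $L$ in $k$, and by exchangeability it is uniform on $\{1,\dots,K\}$. Terms of $V$ within blocks do not affect the rank, so $\rho_k$ depends only on $\{(a_i,b_{i+1}):i\equiv k \bmod L\}$. Therefore $\rho_0,\dots,\rho_{L-1}$ are independent.

Suppose $\rho_0\le r$. A block permutation of the $k$th rotation has statistic at least $T(y)$ exactly when its rank lies in $[\rho_k,r]$. So
$$p_{\rm CBP}=\frac1L\sum_{k=0}^{L-1}Q_k\quad\text{on }\{\rho_0\le r\},\qquad Q_k=\frac{(r+1-\rho_k)_+}{K}.\tag{3.2}$$
The $Q_k$ are independent, lie in $[0,1]$, and have mean $r(r+1)/(2K^2)$.

For (b), fix $0<u<\min\{1,\sqrt{2\alpha}\}$ and take $r=\lfloor uK\rfloor$. The average in (3.2) tends in probability to $u^2/2<\alpha$, while $\mathsf P(\rho_0\le r)\to u$.

For (c), put $u=\min\{L\alpha,\sqrt\alpha\}$ and $r=\lfloor uK/2\rfloor\ge uK/4$. Then $Q_0\le L\alpha/2$ and $\mathsf EQ_k\le\alpha/4$. By Markov's inequality, $\sum_{k\ge1}Q_k\le L\alpha/2$ with probability at least $1/2$, independently of $\rho_0$. The type I error is thus at least $r/(2K)\ge u/8$.

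For (d), take $r=\lfloor L\alpha K\rfloor$. There are $\binom r{j+1}$ tuples of $j+1$ positive integers with sum at most $r$. So the type I error equals
$$\sum_{j=0}^{L-1}\binom{L-1}{j}\Big(1-\frac rK\Big)^{L-1-j}\binom r{j+1}K^{-j-1}.\tag{3.3}$$
The term $j=0$ gives (d). ∎

**Remark 3.2.** The effect is visible at ordinary sizes. Let $\alpha=0.05$. For $n=200$ and $L=5$, the values used in the simulations of Chen (2019), formula (3.3) gives $0.141$. With only five blocks and $r=7$, the type I error tends to $7/24$ as $L\to\infty$.

### 3.2 A quadratic example

The failure also occurs for smooth, asymptotically normal statistics. With the same data, let $T=\sum_i\epsilon_ia_ib_{i+1}$, where $\epsilon_i=-1$ if $L$ divides $i$ and $\epsilon_i=1$ otherwise. Put $\xi_k=m^{-1/2}\sum_{i\equiv k}a_ib_{i+1}$.

The observed value of $T/\sqrt m$ is $\sum_j\xi_j-2\xi_0$. A resample from the $k$th rotation gives $\sum_j\xi_j-\xi_k-\xi^*$, where $\xi^*$ is the normalized sum over the new block boundaries.

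Given the $a_i$ and two independent block orders, the two copies of $\xi^*$ are jointly normal. As $m\to\infty$ their variances tend to one. Their covariance tends to zero in probability, because the two orders share only $m/(m-1)$ boundaries on average. By the criterion of Hoeffding (1952), the law of $\xi^*$ given the data tends to $\mathcal N(0,1)$.

Hence $p_{\rm CBP}$ converges in law to $L^{-1}\sum_k\Phi(2\xi_0-\xi_k)$, with the $\xi_k$ now independent standard normals. As $L\to\infty$ this tends to $\Phi(\sqrt2\,\xi_0)$. The limiting type I error is $\Phi(\Phi^{-1}(\alpha)/\sqrt2)$, or $0.122$ at $\alpha=0.05$.

## 4. Scan statistics under CBP

### 4.1 General scan statistics

A *scan statistic* has the form $T=\max_tT_t$, where $T_t$ is any real statistic unchanged by reordering the first $t$ observations or the last $n-t$ observations. CUSUM, rank, kernel, energy and graph-based scans are examples.

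We also allow several change-points. A scan statistic *with spacing* $\delta\in(0,1]$ is a maximum of statistics $T_{\mathbf t}$ over a collection of sets $\mathbf t\subset\{1,\dots,n-1\}$. Distinct cuts in the same $\mathbf t$ must be at least $\delta n$ apart, and $T_{\mathbf t}$ must be unchanged by reordering within the segments that $\mathbf t$ defines. A single change-point scan has $\delta=1$.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $y$ be exchangeable, let $T$ be a scan statistic with spacing $\delta$, and put $\Delta=C\delta^{-1/3}m^{-1/10}$. Then, for every $L$,
$$\mathsf E\sup_z\big|\mathsf P_{\rm CBP}(T\le z)-\mathsf P_{\rm P}(T\le z)\big|\le\Delta .$$
Moreover, $\mathsf E|p_{\rm CBP}-p_{\rm P}|\le\Delta$, and $\mathsf P(p_{\rm CBP}\le\alpha)\le\alpha+\Delta$ for all $\alpha$.

The proof is in Appendix A.1. The difficulty is that the number of splits can be arbitrarily large compared with $m$, and neighboring $T_t$ need not be related. We work instead with the first and last times at which the scan crosses a threshold. One is a stopping time forward and the other is a stopping time backward. Together they prevent the crossing from depending much on the content of any one block.

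**Remark 4.2.** If $m\to\infty$ with $\delta$ fixed, then $p_{\rm CBP}-p_{\rm P}\to0$ in probability under every sequence of alternatives contiguous to exchangeable laws. In this sense blocking loses no local power, for any scan statistic.

### 4.2 The edge-count scan statistic

Theorem 4.1 applies directly to $T^\circ=\max_tZ_G(t)$. The statistic $T^*=\max_tZ_{G,\rm CBP}(t)$ needs another step, because its centering and scale are computed from the observed order and then held fixed across resamples. Write
$$p^*(\eta)=\mathsf P_{\rm CBP}(T^*\ge T^*_{\rm obs}-\eta).$$

**Theorem 4.3.** Let the data be exchangeable and let $m\to\infty$, with $L$ arbitrary. Suppose $\epsilon n\le n_0\le n_1\le(1-\epsilon)n$ for a fixed $\epsilon>0$. For any graphs with $\mathsf{Var}_{\rm P}R_G(t)>0$ on $[n_0,n_1]$,
$$\max_{n_0\le t\le n_1}|Z_{G,\rm CBP}(t)-Z_G(t)|\to0\quad\text{in probability},$$
and $\limsup\mathsf P(p^*(\eta)\le\alpha)\le\alpha$ for every $\eta>0$.

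If the permutation law of $T^\circ$ converges in probability to a continuous law, then also $p^*(0)-p_{\rm P}\to0$ in probability and $\mathsf P(p^*(0)\le\alpha)\to\alpha$. Here $p_{\rm P}$ is computed from $T^\circ$.

The proof is in Appendix A.2. Dense graphs and graphs with hubs are allowed, and none of Conditions 1–3 of Chen (2019) is needed.

## 5. Discussion

### 5.1 Implementation

The type I error bounds of Theorems 3.1 and 4.1 persist with $N$ independent resamples, if the $p$-value is $(1+\#\{\text{resamples with }T\ge T_{\rm obs}\})/(N+1)$. Put $k=\lfloor\alpha(N+1)\rfloor$. For $k=0$ the test never rejects. Otherwise it rejects with probability $\mathsf P(p_{\rm CBP}<U)$, where $U$ is the $k$th smallest of $N$ independent uniforms. The bounds are concave in the level and $\mathsf EU\le\alpha$, so Jensen's inequality applies.

For a general statistic, one can add an independent uniform rotation after permuting the blocks. The resulting rearrangement has the law of $(ch)(c'h')^{-1}$, with all four factors independent. The $2\alpha$ bound of Ramdas et al. (2023) then applies.

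### 5.2 Limitations

All null hypotheses here are exchangeable, and we make no claim about validity under serial dependence. We do not expect the exponent $1/10$ to be optimal. We also do not know whether $\eta=0$ is allowed in Theorem 4.3 for every sequence of graphs.

## Appendix A. Proofs for theorems

Label the observations $1,\dots,n$ at random and condition on the labelled sample. By exchangeability, the sequence of labels $x=(x_1,\dots,x_n)$ is a uniform random ordering. Put $S_t=\{x_1,\dots,x_t\}$. Tuples always have distinct entries, and $\|\cdot\|$ denotes the $L^2$ norm.

### A.1 Proof of Theorem 4.1

Here $C$ denotes absolute constants. Given a family $\mathcal A$ of sets of labels, call $t\in\{0,\dots,n\}$ a *hit* if $S_t\in\mathcal A$. The event that there is no hit is an *avoidance event*.

An event *has $J$ pieces* if the block positions can be divided into at most $J$ intervals with the following property. For each interval and each value of the entries outside it, the event is an avoidance event for the ordering inside it. We record three facts.

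**(i)** If $\delta m\ge1$, the events $\{T\le z\}$ and $\{T<z\}$ have $J\le3/\delta$ pieces. Take intervals of $\lfloor\delta m\rfloor$ blocks, the last possibly shorter. Each $\mathbf t$ has at most one cut strictly inside an interval. Given the outside entries, $T_{\mathbf t}$ is therefore constant or a function of one initial set of that interval.

**(ii)** After the contents of some blocks are fixed, an event with $J$ pieces still has $J$ pieces for the ordering of the remaining labels. This holds because each old initial set is a fixed set together with an initial set of the remaining ordering.

**(iii)** Let $E$ have $J$ pieces, and let $w$ be a *window*, meaning an interval of positions, within one piece. Let $U_w$ be the event that the piece has a hit and all its hits are cuts strictly inside $w$. Then $I_E+I_{U_w}$ is an indicator that depends only on the entries outside $w$. Disjoint windows in one piece have disjoint events $U_w$.

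Write $X_1,\dots,X_m$ for the blocks of $x$. The main estimate concerns the effect of a single block.

**Lemma A.1.** Let $E$ have $J$ pieces. For an $L$-tuple $\beta$, put
$$\psi(\beta)=\frac1m\sum_{i=1}^m\mathsf P(E\mid X_i=\beta)-\mathsf P(E).$$
Then $\|\psi(X_1)\|\le CJ\log^2(2m)/m$.

We first deduce the theorem. Let $g(x)=\mathsf P(hx\in E\mid x)$, which is the conditional probability of $E$ given the unordered collection of blocks. We claim that
$$\mathsf{Var}(g)\le v:=CJm^{-1/3}\log^2(2m).\tag{A.1}$$

Let $g_j=\mathsf E(g\mid X_1,\dots,X_j)$. Condition on $X_1,\dots,X_{j-1}$ and on the positions to which $h$ sends them. The other positions of $hx$ contain a uniform ordering of the remaining labels, and $X_j$ is an independently chosen uniform block of that ordering. So revealing $X_j$ changes the probability of $\{hx\in E\}$ by the function $\psi$ of this reduced problem.

Averaging over the conditioned positions gives $g_j-g_{j-1}$. By (ii), Lemma A.1 and Jensen's inequality,
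$$\|g_j-g_{j-1}\|\le \frac{CJ\log^2(2m)}{m-j+1},\qquad\text{so}\qquad \mathsf{Var}(g_{m-r})\le \frac{CJ^2\log^4(2m)}r.$$

Take $r=\lceil m^{2/3}\rceil$. We may assume $r\le m/J$, since otherwise (A.1) is trivial. The longest piece contains at least $m/(2Jr)$ disjoint windows of $r$ blocks. By (iii), one of them has $\mathsf P(U_w)\le2Jr/m$. Since $g$ is symmetric in the blocks, its conditional expectation given the entries outside $w$ has the law of $g_{m-r}$. Thus
$$\mathsf{Var}(g)=\mathsf{Cov}(I_E+I_{U_w},g)-\mathsf{Cov}(I_{U_w},g)\le\sqrt{\mathsf{Var}(g_{m-r})}+\frac{2Jr}m,$$
which proves (A.1).

Now $\mathsf P_{\rm CBP}(E)=n^{-1}\sum_cg(cx)$, and every $cx$ is uniform. Hence $\mathsf P_{\rm CBP}(E)$ has mean $\mathsf P_{\rm P}(E)$ and variance at most $v$. The theorem is trivial if $\delta m<1$, so we may use (i).

Apply the variance bound to $\{T\le z_i\}$ and $\{T<z_i\}$, where $z_i$ is the $i/k$ quantile of the permutation law, $1\le i<k$. By monotonicity of distribution functions, the expected Kolmogorov distance is at most $1/k+\sqrt{2kv}$. We may assume $v\le1$. Taking $k=\lceil v^{-1/3}\rceil$ gives the bound $Cv^{1/3}\le\Delta$. The bound on $\mathsf E|p_{\rm CBP}-p_{\rm P}|$ follows.

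For the type I error, we may assume $\alpha+v^{1/3}<1$. Let $z$ be the largest value of $T$ with $\mathsf P_{\rm P}(T\ge z)>\alpha+v^{1/3}$. Rejection requires either $T(x)>z$ or $\mathsf P_{\rm CBP}(T\ge z)\le\alpha$. The first has probability at most $\alpha+v^{1/3}$. The second has probability at most $v^{1/3}$, by Chebyshev's inequality. ∎

Lemma A.1 rests on two further lemmas. The first collects standard facts about sampling without replacement.

**Lemma A.2.** Let $R$ be a uniform $r$-subset of an $N$-set, and let $W$ be a uniform $k$-tuple from $R$. Suppose $\mathsf E\gamma(W)=0$.

(a) $\|\mathsf E(\gamma(W)\mid R)\|^2\le(k/r)\|\gamma\|^2$.

(b) If $\mathsf E(\gamma(W)\mid u\in W)=0$ for every label $u$, the factor improves to $(k/r)^2$.

(c) If $(W,W')$ is a uniform pair of disjoint $k$-tuples, any functions of $W$ and of $W'$ have correlation at most $k/(N-k)$ in absolute value.

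**Lemma A.3.** Consider an avoidance event and $M$ disjoint windows of the same length $\ell$, with ordered contents $W_1,\dots,W_M$. For every function $\Lambda$ of $\ell$-tuples,
$$\sum_{w=1}^M\mathsf E\big(I_{U_w}|\Lambda(W_w)|\big)\le C\log(2M)\,\|\Lambda(W_1)\|.$$

The Cauchy–Schwarz inequality alone would give $\sqrt M$ in place of $\log(2M)$.

#### A.1.1 Proof of Lemma A.1

We have $\mathsf E\psi=0$. Also $\mathsf E(\psi(X_1)\mid u\in X_1)=0$ for every label $u$, because $u$ lies in exactly one block. The definition of $\psi$ gives
$$m\|\psi\|^2=\mathsf E\Big(I_E\sum_i\psi(X_i)\Big).\tag{A.2}$$

For a window $w$ of $K$ whole blocks, let $\Gamma_w$ be the conditional expectation of $\sum_{i\in w}\psi(X_i)$ given the set of labels in $w$. By Lemma A.2(b), $\|\Gamma_w\|\le K\cdot K^{-1}\|\psi\|=\|\psi\|$. For the whole sequence, $\Gamma_w=0$.

At each level $k=0,\dots,\lceil\log_2m\rceil$, divide the blocks into consecutive windows of $2^k$ blocks, the last possibly incomplete. At level zero, set $\Lambda_w=\psi(X_i)-\Gamma_w$ for $w=\{i\}$. At higher levels, set $\Lambda_w=\sum_{w'}\Gamma_{w'}-\Gamma_w$, where $w'$ runs over the one or two windows of the previous level inside $w$. Then:

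- the sum of $\Lambda_w$ over all windows and levels is $\sum_i\psi(X_i)$;
- $\|\Lambda_w\|\le2\|\psi\|$;
- $\Lambda_w$ has mean zero given the entries outside $w$;
- for all complete windows of one level, $\Lambda_w$ is the same function of the window's content.

If $w$ lies in one piece, (iii) gives $\mathsf E(I_E\Lambda_w)=-\mathsf E(I_{U_w}\Lambda_w)$. Fix a level and a piece, and apply Lemma A.3 given the entries outside the piece. By Jensen's inequality, the complete windows in that piece contribute at most $C\log(2m)\|\psi\|$ to (A.2).

At each level, at most $J$ windows are incomplete or meet more than one piece. Each contributes at most $2\|\psi\|$. Summing over levels gives $m\|\psi\|^2\le CJ\log^2(2m)\|\psi\|$. ∎

#### A.1.2 Proof of Lemma A.2

Averaging over the order of a tuple leaves the relevant conditional expectations and covariances unchanged, and does not increase variances. So it suffices to treat functions of sets.

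Functions of $k$-sets decompose orthogonally into spaces $V_d$, $0\le d\le\min(k,N-k)$ (see Filmus, 2016). The space $V_d$ is spanned by the functions
$$\chi(S)=\prod_{j=1}^d\big(I\{u_j\in S\}-I\{u'_j\in S\}\big)$$
with $2d$ distinct labels, and $V_0+V_1$ is spanned by the indicators $I\{u\in S\}$. Writing $(a)_d$ for the falling factorial, direct counting gives
$$\mathsf E(\chi(W)\mid R)=\frac{(k)_d}{(r)_d}\chi(R),\qquad 
\mathsf E(\chi(R)\mid W)=\frac{(N-r)_d}{(N-k)_d}\chi(W).$$
So conditioning on $R$ preserves the degree $d$ and multiplies squared norms in $V_d$ by
$$\frac{(k)_d\,(N-r)_d}{(r)_d\,(N-k)_d}\le(k/r)^d.\tag{A.3}$$
This proves (a) and (b). Part (c) follows from
$$\mathsf E(\chi(W')\mid W)=(-1)^d\frac{(k)_d}{(N-k)_d}\chi(W).\qquad∎$$

#### A.1.3 Proof of Lemma A.3

Number the windows from left to right. The first and last each contribute at most $\|\Lambda\|$, so assume $M\ge3$. Assume also $\ell\ge2$, since otherwise every $U_w$ is empty. For a set $\mathcal B$ of $\ell$-tuples, put
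$$\mu(\mathcal B)=\sum_{w=2}^{M-1}\mathsf P(U_w,\ W_w\in\mathcal B),\qquad F(q)=\max\{\mu(\mathcal B):\mathsf P(W_1\in\mathcal B)\le q\}.$$
Clearly $F(q)\le\min(1,Mq)$. With $H=1+\log M$, we shall prove
$$F(q)\le F(q/2)+18\sqrt{qH}\qquad\text{for }q\ge9/M^2.\tag{A.4}$$

Fix $\mathcal B$ of probability at most $q$. For a uniform $\ell$-tuple $W$, let $Y_s$ be the probability that $W\in\mathcal B$ given its first $s$ entries. Let $Y'_s$ be that probability given its last $\ell-s$ entries. Put $\eta=2\sqrt q$ and, over $1\le s<\ell$,
$$\sigma=\min\{s:Y_s\ge\eta\},\qquad\sigma'=\max\{s:Y'_s\ge\eta\}.$$
These equal $+\infty$ and $-\infty$, respectively, if there is no such $s$. Let $\mathcal B'$ be the set of tuples with $\sigma\le\sigma'$.

*Step 1: $\mathcal B'$ has probability at most $q/2$.* By the martingale maximal inequality, each of $\sigma,\sigma'$ is finite with probability at most $\sqrt q/2$.

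The event $\{\sigma=s\}$ depends on the first $s$ entries, and $\{\sigma'\ge s\}$ depends on the others. For each $s$, we may therefore evaluate the second event on a disjoint uniform tuple $W'$ without changing the joint probability. Summing over $s$ and using Lemma A.2(c),
$$\mathsf P(W\in\mathcal B')=\mathsf P\big(\sigma(W)\le\sigma'(W')\big)\le\frac q4+\frac{\sqrt q}{2(M-1)}\le\frac q2.$$

*Step 2: the past adds little information.* Let window $w<M$ occupy positions $t+1,\dots,t+\ell$, and evaluate $Y_s$ on $W_w$. Let $\mathcal G_s$ be generated by $x_1,\dots,x_{t+s}$, and put $\widetilde Y_s=\mathsf P(W_w\in\mathcal B\mid\mathcal G_s)$. We claim that
$$\Big\|\max_{1\le s<\ell}|\widetilde Y_s-Y_s|\Big\|\le7\sqrt{\frac q{M-w}}.\tag{A.5}$$

We use a dyadic decomposition, as in the Rademacher–Menshov inequality. Choose $d$ with $2^{d-1}<\ell\le2^d$, and set $Y_s=Y_\ell$ for $s>\ell$. For $a2^k<\ell$, put $D_{k,a}=Y_{(a+1)2^k}-Y_{a2^k}$.

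The interval $(s,2^d]$ is a disjoint union of dyadic intervals, with at most one of each length $2^k$, $k<d$. Hence $\widetilde Y_s-Y_s=\mathsf E(Y_\ell-Y_s\mid\mathcal G_s)$ is a sum of terms $\mathsf E(D_{k,a}\mid\mathcal G_s)$ with $a2^k\ge s$, at most one for each $k$.

Condition on the first $a2^k$ entries of the window. Then $D_{k,a}$ is a centered function of at most $2^k$ further entries. These are drawn uniformly from the set of labels after position $t+a2^k$. That set is itself a uniform subset of the unconditioned labels, and it has size at least $(M-w)\ell$. Doob's inequality and Lemma A.2(a) give
$$\mathsf E\max_{s\le a2^k}\big[\mathsf E(D_{k,a}\mid\mathcal G_s)\big]^2\le4\big\|\mathsf E(D_{k,a}\mid\mathcal G_{a2^k})\big\|^2\le\frac{4\cdot2^k}{(M-w)\ell}\|D_{k,a}\|^2.$$
For each $k$, orthogonality of martingale increments gives $\sum_a\|D_{k,a}\|^2\le q$. So the left side of (A.5) is at most
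$$\sum_{k<d}2\sqrt{\frac{2^kq}{(M-w)\ell}}\le7\sqrt{\frac q{M-w}}.$$

*Step 3: the first and last hits.* On $U_w$, let the first and last hits be $t+s$ and $t+s'$, so that $s\le s'$. If $W_w\notin\mathcal B'$, then $Y_s<\eta$ or $Y'_{s'}<\eta$.

Let $p_w$ be the probability that the first hit is strictly inside $w$, so $\sum_wp_w\le1$. The event that the first hit is $t+s$ and $Y_s<\eta$ belongs to $\mathcal G_s$. Therefore, by (A.5) and Cauchy–Schwarz,
$$\begin{aligned}
\sum_{s=1}^{\ell-1}\mathsf P(\text{first hit}=t+s,\ Y_s<\eta,\ W_w\in\mathcal B)
&=\sum_{s=1}^{\ell-1}\mathsf E\big(\widetilde Y_s;\ \text{first hit}=t+s,\ Y_s<\eta\big)\\
&\le\eta p_w+7\sqrt{\frac{qp_w}{M-w}}.
\end{aligned}$$
The sum over $w$ is at most $\eta+7\sqrt{qH}\le9\sqrt{qH}$.

Since $S_t$ is also determined by $x_{t+1},\dots,x_n$, the same argument in reversed time bounds the contribution from $Y'_{s'}<\eta$. Thus $\mu(\mathcal B\setminus\mathcal B')\le18\sqrt{qH}$. Step 1 gives $\mu(\mathcal B')\le F(q/2)$, and (A.4) follows.

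*Step 4: integration.* For $q\le9/M^2$ we have $F(q)\le Mq\le3\sqrt q$. Iterating (A.4) therefore gives $F(q)\le65\sqrt{qH}$ for all $q$.

Normalize $\|\Lambda\|=1$ and put $q_\lambda=\mathsf P(|\Lambda(W_1)|>\lambda)\le\lambda^{-2}$. Then
$$\int|\Lambda|\,d\mu\le1+65\sqrt H\int_1^M\sqrt{q_\lambda}\,d\lambda+\int_M^\infty\frac M{\lambda^2}\,d\lambda.$$
Since $\int_0^\infty\lambda q_\lambda\,d\lambda=1/2$, Cauchy–Schwarz bounds the middle integral by $\sqrt{\log M}$. The lemma follows. ∎

### A.2 Proof of Theorem 4.3

Constants may now depend on $\epsilon$, but not on the graph. For $u\ne v$, write the adjacency matrix as $\kappa+e_u+e_v+f_{uv}$, where $\sum_ue_u=0$, $f$ is symmetric, and $\sum_{v\ne u}f_{uv}=0$. Consider the martingales
$$A_t=\mathsf E(e_{x_n}\mid x_1,\dots,x_t),\qquad B_t=\mathsf E(f_{x_{n-1}x_n}\mid x_1,\dots,x_t).$$
Summing over the pairs separated by $t$ gives
$$\mathsf E_{\rm P}R_G(t)-R_G(t)=(n-2t)(n-t)A_t+(n-t)(n-t-1)B_t.$$

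By the proof of Lemma A.2, $A_t$ and $B_t$ are orthogonal. By (A.3), their variances are proportional to $t/(n-t)$ and $(t)_2/(n-t)_2$. Rescale each martingale to have variance one at $n_1$, omitting it if it vanishes. Then
$$Z_G(t)=a_tA_t+b_tB_t,\qquad |a_t|,|b_t|\le C,$$
and $\|A_t-A_s\|^2+\|B_t-B_s\|^2\le C|t-s|/n$ on $[n_0,n_1]$.

We use hypercontractivity on the slice (Lee and Yau, 1998; see Filmus et al., 2018). It states that a polynomial of degree at most two in the membership indicators of a uniform $t$-subset, with $\epsilon\le t/n\le1-\epsilon$, has $L^4$ norm at most $C$ times its $L^2$ norm. Together with Doob's inequality, this gives
$$\mathsf E\max_t|Z_G(t)|^4\le C.\tag{A.6}$$
The same bound holds for a CBP resample, since it is marginally a uniform ordering.

Fix $\theta\in(0,1)$. Partition the splits into at most $C\theta^{-3}$ classes, on each of which $t/n$, $a_t$ and $b_t$ vary by at most $\theta$. Let $\overline Z$ and $\underline Z$ be the maximum and minimum of $Z_G(t)$ over a class. Doob's inequality gives $\|\overline Z-\underline Z\|\le C\sqrt\theta$.

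Both $\overline Z$ and $-\underline Z$ are scan statistics. Let $\varphi(z)$ be one of the nondecreasing functions $z$, $(z_+)^2$ and $-(z_-)^2$. By Theorem 4.1, with (A.6) controlling the tails,
$$\mathsf E_{\rm CBP}\varphi(\overline Z)-\mathsf E_{\rm P}\varphi(\overline Z)\to0\quad\text{in probability},$$
and likewise for $\underline Z$.

For $t$ in the class, $\varphi(Z_G(t))$ lies between $\varphi(\underline Z)$ and $\varphi(\overline Z)$, whose permutation means differ by at most $C\sqrt\theta$. Letting $m\to\infty$ and then $\theta\to0$ gives
$$\max_t\big(|\mathsf E_{\rm CBP}Z_G(t)|+|\mathsf{Var}_{\rm CBP}Z_G(t)-1|\big)\to0\quad\text{in probability}.$$

Now
$$Z_{G,\rm CBP}(t)=\frac{Z_G(t)-\mathsf E_{\rm CBP}Z_G(t)}{\sqrt{\mathsf{Var}_{\rm CBP}Z_G(t)}}.$$
With (A.6), this shows that $\max_t|Z_{G,\rm CBP}(t)-Z_G(t)|\to0$ in probability, both for the observed sequence and for a resample. Hence, for $\eta>0$,
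$$p^*(\eta)\ge\mathsf P_{\rm CBP}(T^\circ\ge T^\circ_{\rm obs})-o_{\mathsf P}(1)=p_{\rm P}-o_{\mathsf P}(1),$$
by Theorem 4.1. The type I error bound follows from the validity of $p_{\rm P}$.

In the same way, $p^*(0)$ lies between $\mathsf P_{\rm P}(T^\circ\ge T^\circ_{\rm obs}+\eta)$ and $\mathsf P_{\rm P}(T^\circ\ge T^\circ_{\rm obs}-\eta)$, up to $o_{\mathsf P}(1)$. If the permutation law has a continuous limit, letting $\eta\to0$ gives $p^*(0)-p_{\rm P}\to0$ in probability. In that case $p_{\rm P}$ is asymptotically uniform, so $\mathsf P(p^*(0)\le\alpha)\to\alpha$. ∎
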